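# A Short Proof for Constrained Assortment Optimization under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider assortment optimization under the nested logit model with dissimilarity parameters in $(0,1]$ and a separate constraint in each nest. Gallego and Topaloglu (2014) prove that $\alpha$-approximate solutions to a parametric linear problem in each nest can be combined, by one linear program, into an $\alpha$-approximate assortment. We give a simpler proof. A change of variable writes the nonlinear objective of a nest as a supremum over the linear objectives, and the theorem follows by interchanging this supremum with a maximum. The argument also improves the guarantee from $\alpha$ to $\alpha^{\bar\gamma}$, where $\bar\gamma$ is the largest dissimilarity parameter. We recover the exact linear programs for cardinality constraints and for pricing over finitely many price levels. Under space constraints, and with no option of leaving a chosen nest without a purchase, we show that the tight guarantee of their factor-two algorithm is $2^{\bar\gamma}$.

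---

In the nested logit model, a customer picks a group of products, called a nest, and then a product in that group. A firm facing such customers wants to select an assortment in each nest that maximizes its expected revenue. The revenue is a ratio, and clearing the denominator at a trial revenue $z$ separates the problem by nests. What remains in each nest is to maximize $V^\gamma(R-z)$, where $V$ is the total preference weight of the offered products, $R$ is their weighted average revenue and $\gamma\in(0,1]$ is the dissimilarity parameter. The difficulty lies in the exponent, since $V(R-u)$ is additive over the offered products for each fixed $u$.

The central theorem of Gallego and Topaloglu (2014) removes the exponent. Suppose that each nest has a collection of candidate assortments that contains, for every $u\ge0$, an $\alpha$-approximate maximizer of $V(R-u)$. Then the best combination of candidates is $\alpha$-approximate for the whole problem, and a linear program finds it. Their results on cardinality constraints, space constraints and pricing are applications of this theorem. In this paper, we give a shorter proof of the theorem and derive the three applications in full.

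**Main Contributions.** Our proof rests on the identity
$$\sup_{u>z}\ (u-z)^{1-\gamma}\big(V[R-u]^+\big)^{\gamma}=\kappa\,V^\gamma[R-z]^+,$$
where $[x]^+=\max\{x,0\}$ and the constant $\kappa>0$ depends only on $\gamma$. It is proved by substituting $u=z+t(R-z)$. The left side is increasing in the linear objectives $V(R-u)$, so a collection that does well for all of them does well for the nonlinear objective.

The original argument starts from an optimal solution and builds from it a particular threshold $u_i^*$ for each nest. It separates the nests into two classes, applies a tangent inequality for $x^\gamma$ into which the factor $\alpha$ is inserted, and rescales by a negative power of a weight that must first be shown to be nonzero. Our argument uses no threshold, no optimal solution and no concavity inequality. Even the value of $\kappa$ is not needed, because it cancels.

The shorter proof also gives more. The factor $\alpha$ enters the identity under the exponent $\gamma$, so the guarantee becomes $\alpha^{\bar\gamma}$, with $\bar\gamma$ the largest dissimilarity parameter. Under space constraints, the algorithm of Gallego and Topaloglu (2014) therefore has guarantee $2^{\bar\gamma}$, and an example shows that this is tight. The last statement is for the standard model, where a customer who chooses a nest buys in it. When she may leave the nest without buying, we prove the original guarantees.

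**Related Literature.** The closest work is Gallego and Topaloglu (2014). The statements that we reprove are their Theorems 2, 4, 5 and 6 and the result of their Section 6, in the numbering of the manuscript dated September 11, 2013. The linear program and the candidate assortments are theirs. What is new here is the argument in Section 3, which replaces their Lemma 3, together with the sharper guarantee that it yields.

The other ingredients are known, and we prove them only for completeness. Clearing the denominator is the standard device of fractional programming; see Dinkelbach (1967). Davis, Gallego and Topaloglu (2014) use it to obtain a linear program for the unconstrained nested logit problem. Rusmevichientong, Shen and Shmoys (2010) enumerate assortments through the crossings of $n+1$ lines under the multinomial logit model. The greedy knapsack bound goes back to Dantzig (1957). Once $\kappa$ is evaluated, our identity is a form of the weighted arithmetic–geometric mean inequality, and we claim no novelty for it as a fact of analysis.

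Later work has mainly sought faster algorithms or broader models. Li and Rusmevichientong (2014) give a greedy algorithm for the unconstrained problem, and Li, Rusmevichientong and Topaloglu (2015) treat nests with several levels. Xie (2016) gives a combinatorial algorithm under cardinality constraints, quoting the theorem above as its starting point. Feldman and Topaloglu (2015) and Segev (2022) study a capacity shared by all nests. Kunnumkal (2023) allows dissimilarity parameters above one, and Pham and Mai (2026) develop branch-and-cut methods for overlapping nests. We are not aware of an earlier proof through the identity above, or of an earlier statement of the guarantee $\alpha^{\bar\gamma}$.

**Organization.** Section 1 sets up the problem, and Section 2 derives the linear program. Section 3 proves the main theorem. Sections 4, 5 and 6 apply it to cardinality constraints, space constraints and pricing. Section 7 concludes.

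## 1 Problem Formulation

The nests are indexed by $M=\{1,\dots,m\}$ and the products in each nest by $N=\{1,\dots,n\}$. Product $j$ in nest $i$ has preference weight $v_{ij}\ge0$ and revenue $r_{ij}$. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and $\bar\gamma=\max_{i}\gamma_i$. The no purchase option has weight $v_0>0$. For an assortment $S\subseteq N$, let
$$V_i(S)=\sum_{j\in S}v_{ij},\qquad R_i(S)=\frac{\sum_{j\in S}v_{ij}r_{ij}}{V_i(S)},$$
with $0/0=0$. Offering $S_i$ in each nest $i$ earns the expected revenue
$$\Pi(S_1,\dots,S_m)=\frac{\sum_{i\in M}V_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_{i\in M}V_i(S_i)^{\gamma_i}}.$$
The feasible assortments in nest $i$ form a family $\mathcal C_i$ of subsets of $N$, about which we assume only that $\emptyset\in\mathcal C_i$. The problem is
$$Z^*=\max\big\{\Pi(S_1,\dots,S_m):S_i\in\mathcal C_i\ \ \forall i\in M\big\}.\tag{1}$$
For $\alpha\ge1$, a feasible solution to a maximization problem is *$\alpha$-approximate* if $\alpha$ times its value is at least the optimal value.

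## 2 Combining Candidates by a Linear Program

Fix a nonempty collection of candidates $\mathcal A_i\subseteq\mathcal C_i$ for each nest. Let $\hat z$ be the maximum of $\Pi$ over $\mathcal A_1\times\dots\times\mathcal A_m$, and let
$$g_i(z)=\max_{S\in\mathcal A_i}V_i(S)^{\gamma_i}(R_i(S)-z).$$
The next lemma computes a best combination of candidates through the linear program
$$\min\Big\{z:\ v_0z\ge\sum_{i\in M}y_i,\ \ y_i\ge V_i(S)^{\gamma_i}(R_i(S)-z)\ \ \forall S\in\mathcal A_i,\ i\in M\Big\},\tag{2}$$
which has $1+m$ variables and $1+\sum_i|\mathcal A_i|$ constraints.

**Lemma 1** *The optimal value of (2) is $\hat z$, and $\sum_i g_i(\hat z)=v_0\hat z$. If $\hat S_i\in\mathcal A_i$ attains $g_i(\hat z)$ for each $i$, then $\Pi(\hat S_1,\dots,\hat S_m)=\hat z$.*

*Proof.* Multiplying by the denominator of $\Pi$ gives
$$\Pi(S_1,\dots,S_m)\le z\iff\sum_{i\in M}V_i(S_i)^{\gamma_i}(R_i(S_i)-z)\le v_0z,\tag{3}$$
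and equality on one side is equivalent to equality on the other. Applying (3) to all combinations of candidates, we have $\hat z\le z$ if and only if $\sum_i g_i(z)\le v_0z$, that is, if and only if $(z,y)$ is feasible in (2) for some $y$. So (2) has value $\hat z$. A best combination gives equality in (3) at $z=\hat z$, and hence $\sum_i g_i(\hat z)=v_0\hat z$. Thus $(\hat S_1,\dots,\hat S_m)$ gives equality in (3) as well. $\square$

We call $(\hat S_1,\dots,\hat S_m)$ the assortment obtained from (2).

## 3 From Linear Subproblems to Performance Guarantees

We now relate the quality of this assortment to the problems
$$\max_{S\in\mathcal C_i}V_i(S)(R_i(S)-u),\qquad u\ge0.\tag{4}$$
The link is the following identity.

**Lemma 2** *For $\gamma\in(0,1]$, let $\kappa(\gamma)=\sup_{0<t<1}t^{1-\gamma}(1-t)^\gamma$, which lies in $(0,1]$. For all $V\ge0$ and all real $R$ and $z$,*
$$\kappa(\gamma)\,V^\gamma[R-z]^+=\sup_{u>z}\ (u-z)^{1-\gamma}\big(V[R-u]^+\big)^\gamma.$$

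*Proof.* If $R\le z$, then both sides are zero. Otherwise, only $u\in(z,R)$ matters on the right side. Substituting $u=z+t(R-z)$ with $0<t<1$ turns the expression under the supremum into $t^{1-\gamma}(1-t)^\gamma\,V^\gamma(R-z)$. $\square$

For a nonempty collection $\mathcal S$ of assortments, let $H_i(\mathcal S,u)=\max_{S\in\mathcal S}V_i(S)[R_i(S)-u]^+$. Maximizing the identity over $S\in\mathcal S$ and interchanging the maximum with the supremum, we get
$$\kappa(\gamma_i)\max_{S\in\mathcal S}V_i(S)^{\gamma_i}[R_i(S)-z]^+=\sup_{u>z}\ (u-z)^{1-\gamma_i}H_i(\mathcal S,u)^{\gamma_i}.\tag{5}$$

Suppose that each $\mathcal A_i$ contains an $\alpha$-approximate solution to (4) for every $u\ge0$. Such a solution has nonnegative value, since $\emptyset\in\mathcal C_i$, so for large $u$ it has weight zero. Every nest therefore has a candidate of weight zero, which gives $g_i\ge0$ and $\hat z\ge0$.

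By assumption, $H_i(\mathcal C_i,u)\le\alpha H_i(\mathcal A_i,u)$ for all $u\ge0$. Comparing (5) at $z=\hat z$ for $\mathcal S=\mathcal C_i$ and $\mathcal S=\mathcal A_i$ yields
$$\max_{S\in\mathcal C_i}V_i(S)^{\gamma_i}[R_i(S)-\hat z]^+\le\alpha^{\gamma_i}\max_{S\in\mathcal A_i}V_i(S)^{\gamma_i}[R_i(S)-\hat z]^+=\alpha^{\gamma_i}g_i(\hat z).$$
Let $\beta=\alpha^{\bar\gamma}\ge1$. Adding over the nests and using Lemma 1, every feasible $(S_1,\dots,S_m)$ satisfies
$$\sum_{i\in M}V_i(S_i)^{\gamma_i}(R_i(S_i)-\beta\hat z)\le\sum_{i\in M}V_i(S_i)^{\gamma_i}[R_i(S_i)-\hat z]^+\le\beta\sum_{i\in M}g_i(\hat z)=v_0\,\beta\hat z.$$
By (3), this says that $\Pi(S_1,\dots,S_m)\le\beta\hat z$. We have proved the main theorem.

**Theorem 3** *Suppose that, for every nest $i$ and every $u\ge0$, the collection $\mathcal A_i\subseteq\mathcal C_i$ contains an $\alpha$-approximate solution to (4). Then the assortment obtained from (2) satisfies*
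$$Z^*\le\alpha^{\bar\gamma}\,\Pi(\hat S_1,\dots,\hat S_m)\le\alpha\,\Pi(\hat S_1,\dots,\hat S_m).$$

The assumption $\gamma_i\le1$ is what makes $\kappa(\gamma_i)$ finite. It now remains only to supply small collections of candidates.

## 4 Cardinality Constraints

In this section and the next two, we work in one nest and drop its index. With $f_j(u)=v_j(r_j-u)$, the objective of (4) is $\sum_{j\in S}f_j(u)$. One construction serves both cardinality and space constraints, so we describe it for
$$\mathcal C=\Big\{S\subseteq N:\sum_{j\in S}w_j\le c\Big\},\qquad w_j>0.$$

List the products with $f_j(u)>0$ in decreasing order of $f_j(u)/w_j$, breaking ties by index. Let $G(u)$ be the longest initial segment of the list that belongs to $\mathcal C$.

The set $G(u)$ is determined by the signs of the $n(n+1)/2$ pairwise differences of the affine functions $0,f_1/w_1,\dots,f_n/w_n$. Each difference is either constant or has one root. These roots split the real line into at most $n^2+n+1$ points and open intervals, and $G(u)$ is constant on each of them. So the collection $\{G(u):u\ge0\}$ has $O(n^2)$ members, and it can be listed by sorting once for each piece.

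A cardinality constraint is the case where every $w_j=1$ and $c$ is a nonnegative integer. Then $G(u)$ consists of the $c$ products with the largest positive values $f_j(u)$, or all products with positive value if there are fewer than $c$. It is therefore optimal in (4), and Theorem 3 applies with $\alpha=1$.

**Theorem 4** *With a cardinality constraint in each nest, an optimal solution to (1) is obtained from a linear program with $1+m$ variables and $O(mn^2)$ constraints.*

## 5 Space Constraints

We now allow any space requirements with $0<w_j\le c$. The candidates are the sets $G(u)$ for $u\ge0$ and the $n$ singletons.

### 5.1 The Performance Guarantee

Fix $u\ge0$ and omit it from the notation. Write $f(S)$ and $w(S)$ for the sums of $f_j$ and $w_j$ over $S$. If $G$ is the entire list, then it is optimal in (4).

Otherwise, let $k$ be the first listed product outside $G$, and let $\rho=f_k/w_k>0$. Then $c-w(G)<w_k$. Also, $f_j-\rho w_j$ is nonnegative on $G$ and nonpositive outside $G$. Hence every $S\in\mathcal C$ satisfies
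$$f(S)\le f(S)-\rho w(S)+\rho c\le f(G)-\rho w(G)+\rho c\le f(G)+f_k.\tag{6}$$
So one of $G$ and $\{k\}$ is 2-approximate in (4).

Suppose further that $w_j\le\epsilon c$ for all $j$, with $\epsilon<1$. Then $f_k\le\rho\epsilon c$ and $f(G)\ge\rho w(G)\ge\rho(1-\epsilon)c$. Thus $f_k\le\frac{\epsilon}{1-\epsilon}f(G)$, and (6) shows that $G$ is $1/(1-\epsilon)$-approximate. Theorem 3 gives the following result.

**Theorem 5** *With a space constraint in each nest, a $2^{\bar\gamma}$-approximate solution to (1) is obtained from a linear program with $1+m$ variables and $O(mn^2)$ constraints. If no product takes more than a fraction $\epsilon<1$ of the space in its nest, then this solution is also $(1-\epsilon)^{-\bar\gamma}$-approximate.*

### 5.2 A Tight Example

The factor $2^{\bar\gamma}$ cannot be lowered for these candidates. Take one nest with parameter $\gamma$, capacity $c=2$ and three products of revenue one. For $0<\delta<1/2$, let the preference weights be $(1+2\delta,1,1)$ and the space requirements be $(1+\delta,1,1)$.

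Here $G(u)=\{1\}$ for $u<1$ and $G(u)=\emptyset$ for $u\ge1$. The best candidate is $\{1\}$, whereas the optimal assortment is $\{2,3\}$. The ratio of the optimal revenue to that of the best candidate is
$$\Big(\frac{2}{1+2\delta}\Big)^{\gamma}\,\frac{v_0+(1+2\delta)^\gamma}{v_0+2^\gamma},$$
which tends to $2^\gamma$ as $\delta\to0$ and $v_0\to\infty$. In particular, the exponent in Theorem 3 cannot be reduced.

## 6 Pricing over Finitely Many Price Levels

Suppose that each nest has $p$ products. Each may be withheld or offered at one of $b$ prices, with an arbitrary nonnegative preference weight at each price. Following Gallego and Topaloglu (2014), we treat each product and price pair as a separate item. Let $N_k$ be the set of $b$ items of product $k$. An assortment is feasible when it contains at most one item from each $N_k$.

Problem (4) then separates by products. For product $k$, we choose the largest of the $b+1$ affine functions $0$ and $f_j(u)$, $j\in N_k$, where choosing $0$ means withholding the product. The maximum of these functions has at most $b$ breakpoints. The breakpoints of all products split $[0,\infty)$ into at most $pb+1$ closed intervals, and on each of them a single assortment is optimal throughout. We use these assortments as candidates in Theorem 3 with $\alpha=1$.

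**Theorem 6** *With $p$ products in each nest and $b$ prices for each product, optimal assortments and prices are obtained from a linear program with $1+m$ variables and $O(mpb)$ constraints.*

This includes the bound $O(mpb^2)$ of Gallego and Topaloglu (2014), who count all crossings of the functions rather than the breakpoints of their maximum.

## 7 Conclusions and Extensions

Identity (5) shows that the optimal values of the linear problems in a nest determine the optimal value of its nonlinear problem. They do so through a map that is increasing and homogeneous of degree $\gamma_i$. Monotonicity gives the exact results, and homogeneity gives the approximation guarantees.

Sections 2 and 3 use nothing about $V_i$ and $R_i$ except that $V_i\ge0$ and $V_i(\emptyset)=0$. Theorem 3 therefore also holds in the variant of the model where a customer may leave a nonempty nest without buying. Appendix A carries the three applications over to this variant, with the original guarantees under space constraints. Appendix B shows that the single-threshold lemma of Gallego and Topaloglu (2014) also follows from Lemma 2, although we have no need of it. Their online supplement constructs further collections of candidates, including those of an approximation scheme. We have not revisited those constructions, but Theorem 3 applies to any collection that meets its hypothesis.

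## References

- Dantzig, G. B. (1957), 'Discrete-variable extremum problems', *Operations Research* **5**(2), 266–288.
- Davis, J. M., Gallego, G. and Topaloglu, H. (2014), 'Assortment optimization under variants of the nested logit model', *Operations Research* **62**(2), 250–273.
- Dinkelbach, W. (1967), 'On nonlinear fractional programming', *Management Science* **13**(7), 492–498.
- Feldman, J. B. and Topaloglu, H. (2015), 'Capacity constraints across nests in assortment optimization under the nested logit model', *Operations Research* **63**(4), 812–822.
- Gallego, G. and Topaloglu, H. (2014), 'Constrained assortment optimization for the nested logit model', *Management Science* **60**(10), 2583–2601.
- Kunnumkal, S. (2023), 'New bounds for cardinality-constrained assortment optimization under the nested logit model', *Operations Research*, doi:10.1287/opre.2023.2469.
- Li, G. and Rusmevichientong, P. (2014), 'A greedy algorithm for the two-level nested logit model', *Operations Research Letters* **42**(5), 319–324.
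- Li, G., Rusmevichientong, P. and Topaloglu, H. (2015), 'The $d$-level nested logit model: Assortment and price optimization problems', *Operations Research* **63**(2), 325–342.
- Pham, H. G. and Mai, T. (2026), 'Constrained assortment and price optimization under generalized nested logit models', arXiv:2601.04220.
- Rusmevichientong, P., Shen, Z.-J. M. and Shmoys, D. B. (2010), 'Dynamic assortment optimization with a multinomial logit choice model and capacity constraint', *Operations Research* **58**(6), 1666–1680.
- Segev, D. (2022), 'Approximation schemes for capacity-constrained assortment optimization under the nested logit model', *Operations Research*, doi:10.1287/opre.2022.2336.
- Xie, T. (2016), 'A combinatorial algorithm for constrained assortment optimization under nested logit model', arXiv:1603.09014.

## A Appendix: No Purchase Options within the Nests

Let $V_i(S)=v_{i0}\mathbf 1(S\ne\emptyset)+\sum_{j\in S}v_{ij}$ with $v_{i0}\ge0$, and define $R_i$ and $\Pi$ with this $V_i$. The objective of (4) now contains a fixed charge $uv_{i0}$, and subtracting a fixed charge need not preserve an approximation ratio. The next proposition shows that the candidates of Sections 4 to 6 can nevertheless be kept.

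**Proposition 7** *Suppose that each $\mathcal A_i$ contains $\emptyset$ and, for every $u\ge0$, an $\alpha$-approximate solution to $\max_{S\in\mathcal C_i}\sum_{j\in S}v_{ij}(r_{ij}-u)$. Then, in the model of this appendix, the assortment obtained from (2) is $\alpha$-approximate for (1).*

*Proof.* The empty candidates give $g_i\ge0$ and $\hat z\ge0$. Fix $S\in\mathcal C_i$ and let $W=\sum_{j\in S}v_{ij}r_{ij}$. We claim that
$$V_i(S)^{\gamma_i}\big(R_i(S)/\alpha-\hat z\big)\le g_i(\hat z).\tag{7}$$
This is clear when $W\le0$. When $W>0$, put $V'=v_{i0}+\frac1\alpha\sum_{j\in S}v_{ij}>0$ and $R'=W/(\alpha V')$. For $u\ge0$, let $A\in\mathcal A_i$ be the $\alpha$-approximate solution in the hypothesis. Then
$$V'(R'-u)=\frac1\alpha\sum_{j\in S}v_{ij}(r_{ij}-u)-uv_{i0}\le V_i(A)(R_i(A)-u),$$
so $V'[R'-u]^+\le H_i(\mathcal A_i,u)$. Lemma 2 and (5) give $(V')^{\gamma_i}(R'-\hat z)\le g_i(\hat z)$. The left side equals $(V')^{\gamma_i-1}W/\alpha-(V')^{\gamma_i}\hat z$, which is nonincreasing in $V'$. Since $V'\le V_i(S)$, the claim follows. Adding (7) over the nests, multiplying by $\alpha$ and using Lemma 1 and (3), we get $Z^*\le\alpha\hat z$. $\square$

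After adding $\emptyset$ to the candidates if it is absent, Theorems 4 and 6 hold unchanged in this model, and Theorem 5 holds with the guarantees $2$ and $1/(1-\epsilon)$.

## B Appendix: Recovering a Single Threshold

For $\gamma<1$, differentiation shows that the supremum defining $\kappa(\gamma)$ is attained at $t=1-\gamma$. When $R>z$, the supremum in Lemma 2 is thus attained at $u=\gamma z+(1-\gamma)R$. This explains the threshold in Lemma 3 of Gallego and Topaloglu (2014), and it gives that lemma with the improved factor.

**Proposition 8** *Let $(S_1^*,\dots,S_m^*)$ be optimal in (1), and let $u_i^*=\max\{Z^*,\gamma_iZ^*+(1-\gamma_i)R_i(S_i^*)\}$. If each $A_i$ is $\alpha$-approximate in (4) at $u=u_i^*$, then $\alpha^{\bar\gamma}\,\Pi(A_1,\dots,A_m)\ge Z^*$.*

*Proof.* We claim that
$$V_i(S_i^*)^{\gamma_i}(R_i(S_i^*)-Z^*)\le\alpha^{\gamma_i}V_i(A_i)^{\gamma_i}(R_i(A_i)-Z^*).$$
The right side is nonnegative, because $V_i(A_i)(R_i(A_i)-u_i^*)\ge0$ and $u_i^*\ge Z^*$. This settles the case $R_i(S_i^*)\le Z^*$. If $\gamma_i=1$, then $u_i^*=Z^*$ and the claim follows directly from the hypothesis. In the remaining case, apply Lemma 2 with $z=Z^*$. The supremum for $S_i^*$ is attained at $u_i^*$, and bounding the supremum for $A_i$ from below by its term at $u_i^*$ gives the claim.

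With $\beta=\alpha^{\bar\gamma}$, adding over the nests yields
$$v_0Z^*\le\beta\sum_{i\in M}V_i(A_i)^{\gamma_i}(R_i(A_i)-Z^*)\le\beta\sum_{i\in M}V_i(A_i)^{\gamma_i}(R_i(A_i)-Z^*/\beta).$$
Rearranging gives $\Pi(A_1,\dots,A_m)\ge Z^*/\beta$. $\square$
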